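# A Short Proof of the $T^{3/4}$ Bounds for Projection-free Online Convex Optimization with Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit online convex optimization with adversarial constraints when the decision set is accessible only through linear optimization. Sarkar, Chakrabartty, Supantha, Dey and Sinha proved that one oracle call per round, with no restarts, suffices for $\tilde O(T^{3/4})$ regret and cumulative constraint violation (CCV). We give a short, self-contained proof. Its core is a pair of coupled moving averages, analyzed like online gradient descent by expanding two squared distances. The argument uses no regularized leader, approximate projection, blocking or doubling. It gives $O(T^{3/4})$ regret and $O(T^{3/4}\log T)$ CCV, each a logarithmic factor below the original bound. We also give a short direct proof for the exact policy and parameters of Sarkar et al.

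## 1 Introduction

Constrained Online Convex Optimization (COCO) is a game of $T$ rounds on a convex set $\mathcal X\subset\mathbb R^n$. In round $t$ the learner commits to $x_t\in\mathcal X$. An adversary, who sees $x_t$, answers with a convex cost $f_t$ and a convex constraint $g_t$. Writing $a^+=\max(a,0)$, the learner is judged by

$$
\mathrm{Regret}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad
\mathrm{CCV}_T=\sum_{t=1}^T g_t(x_t)^+,
$$

where $x^\star\in\mathcal X$ is any point that satisfies all $T$ constraints. Without constraints this is ordinary Online Convex Optimization (OCO).

Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV by running projected gradient descent on a surrogate cost. Projection-free methods replace the projection by a linear program (LP) over $\mathcal X$, which is often much cheaper. In that model Garber and Kretzu (2024) obtained $\tilde O(T^{3/4})$ regret and $O(T^{7/8})$ CCV. Sarkar et al. (2026, Theorem 3.4) and, independently, Wang, Wan and Zhang (2025) brought both quantities down to $\tilde O(T^{3/4})$.

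The last two papers apply the Online Conditional Gradient (OCG) method of Hazan and Kale (2012) to the surrogate. The obstacle is that the surrogate's Lipschitz constant grows with the violation and is not known in advance. Wang et al. restart OCG whenever their estimate of this constant doubles. Sarkar et al. avoid restarts by varying the regularizer. Their proof compares OCG with Follow-the-Regularized-Leader (FTRL) on shifted costs. It needs an FTRL regret theorem and four lemmas: one on tracking the leader, one on the leader's stability, and two on ratios of Lipschitz constants.

We use a subroutine that has no leader to track. It satisfies a one-round inequality of the same form as that of gradient descent, so a growing Lipschitz constant costs only a summation by parts. Appendix A compares this argument with earlier ones and records the origin of each ingredient.

### 1.1 Our contributions

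1. We give a Lipschitz-adaptive OCO subroutine with one LP per round and regret at most $6DL_TT^{3/4}$ (Theorem 2.1). Here $D$ bounds the diameter and $L_T$ is the final Lipschitz bound. The proof is one expansion of a quadratic potential.
2. Combined with the reduction of Sinha and Vaze, which we reprove, this yields the main result of Sarkar et al. with sharper bounds (Theorem 3.4). The assumptions are unchanged. The policy is deterministic, uses first-order feedback, solves exactly one LP per round and never restarts. The entire proof is Sections 3.2–3.3 and Appendix B.1.
3. Sarkar et al. state their theorem for a specific policy. We also prove that literal statement (Theorem 4.2), without their four lemmas or the FTRL theorem. This part is not needed for Theorem 3.4.

## 2 Preliminaries: An Adaptive OCO Subroutine

Throughout, norms are Euclidean, logarithms are natural, and $\mathcal X$ is compact and convex with diameter at most $D>0$. After playing $x_t$, a subroutine receives a vector $\nabla_t$ and a number $L_t$ such that

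$$
\|\nabla_t\|\le L_t,\qquad 0<L_1\le L_2\le\dots\le L_T. \tag{1}
$$

Our bounds hold for every such sequence, so $\nabla_t$ and $L_t$ may depend on $x_1,\dots,x_t$.

### 2.1 Coupled Conditional Gradient Algorithm

The algorithm keeps the action $x_t$ and a target $z_t$, which may lie outside $\mathcal X$. The action takes a conditional gradient step toward the target. The target moves toward a gradient step taken from the action.

> **Algorithm 1: Coupled Conditional Gradient**
>
> Set $\sigma=T^{-1/2}$ and choose any $z_1=x_1\in\mathcal X$. For $t=1,\dots,T$:
>
> 1. Play $x_t$, receive $(\nabla_t,L_t)$, and set $s_t=D\sqrt\sigma\,\nabla_t/L_t$.
> 2. Compute $v_t\in\arg\min_{v\in\mathcal X}\langle x_t-z_t,v\rangle$.
> 3. Update
> $$x_{t+1}=(1-\sigma)x_t+\sigma v_t,\qquad z_{t+1}=(1-\sigma)z_t+\sigma(x_t-s_t).$$

Every action is a convex combination of points of $\mathcal X$ and hence lies in $\mathcal X$.

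**Theorem 2.1.** *Let $T\ge3$ and assume (1). For every $u\in\mathcal X$, Algorithm 1 satisfies*

$$
\sum_{t=1}^T\langle\nabla_t,x_t-u\rangle\le 6DL_TT^{3/4}.
$$

The proof is in Appendix B.1.

*Remark 2.2.* The potential is $\|z_t-u\|^2+\|z_t-x_t\|^2$. To first order in $\sigma$, pulling $z_t$ toward $x_t$ raises the first square by at most $2\sigma\langle z_t-x_t,u-x_t\rangle$. Moving $x_t$ toward $v_t$ lowers the second by $2\sigma\langle z_t-x_t,v_t-x_t\rangle$. By the choice of $v_t$, the decrease pays for the increase. We therefore never have to show that a subproblem has been solved accurately.

## 3 Projection-free COCO

We work under the three assumptions of Sarkar et al.

**Assumption 3.1 (Convexity and Lipschitzness).** The set $\mathcal X$ is as in Section 2, and all $f_t$ and $g_t$ are convex and $G$-Lipschitz, with $G>0$. As usual, $\nabla f_t(x_t)$ and $\nabla g_t(x_t)$ denote subgradients of norm at most $G$.

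**Assumption 3.2 (Feasible benchmark).** The benchmark $x^\star\in\mathcal X$ has $g_t(x^\star)\le0$ for every $t$.

**Assumption 3.3 (LP oracle).** Given a starting point, the learner accesses $\mathcal X$ only by minimizing linear functions over it.

### 3.1 Algorithm Design and Analysis

The policy has three parameters: a weight $V>0$, an initial value $Q(0)\ge0$, and a convex, differentiable, non-decreasing function $\Phi$ on $[0,\infty)$. Let $\nabla g_t^+(x_t)$ equal $\nabla g_t(x_t)$ if $g_t(x_t)>0$, and $0$ otherwise.

> **Algorithm 2: Projection-free COCO**
>
> For $t=1,\dots,T$:
>
> 1. Play the subroutine's action $x_t$. Observe $\nabla f_t(x_t)$, $\nabla g_t(x_t)$ and $g_t(x_t)$.
> 2. Set $Q(t)=Q(t-1)+g_t(x_t)^+$.
> 3. Send the subroutine
> $$\nabla_t=V\nabla f_t(x_t)+\Phi'(Q(t))\nabla g_t^+(x_t),\qquad L_t=G\big(V+\Phi'(Q(t))\big).$$

Condition (1) holds because $Q(t)$ is non-decreasing and $\Phi'$ is nonnegative and non-decreasing. The next two subsections prove our main result.

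**Theorem 3.4.** *Let $T\ge3$ and $K=6GDT^{3/4}$. Run Algorithm 2 with Algorithm 1 as its subroutine and with $V=1$, $Q(0)=0$ and $\Phi(x)=2Ke^{x/(2K)}$. Under Assumptions 3.1–3.3,*

$$
\mathrm{Regret}_T\le 12\,GD\,T^{3/4},\qquad
\mathrm{CCV}_T\le 12\,GD\,T^{3/4}\log\Big(3+\tfrac16T^{1/4}\Big).
$$

### 3.2 The Regret Decomposition Inequality

This step is due to Sinha and Vaze (2024) and holds for any subroutine and parameters. Convexity of $f_t$, $\Phi$ and $g_t$, together with $g_t(x^\star)\le0$, gives

$$
\begin{aligned}
f_t(x_t)-f_t(x^\star)&\le\langle\nabla f_t(x_t),x_t-x^\star\rangle,\\
\Phi(Q(t))-\Phi(Q(t-1))&\le\Phi'(Q(t))\,g_t(x_t)^+\le\Phi'(Q(t))\,\langle\nabla g_t^+(x_t),x_t-x^\star\rangle .
\end{aligned}
$$

Add $V$ times the first line to the second and sum over $t$:

$$
\Phi(Q(T))+V\,\mathrm{Regret}_T\le\Phi(Q(0))+\sum_{t=1}^T\langle\nabla_t,x_t-x^\star\rangle. \tag{2}
$$

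### 3.3 Regret and CCV Bound

Put $w=e^{Q(T)/(2K)}$, so that $\Phi(Q(T))=2Kw$ and $L_T=G(1+w)$. By Theorem 2.1, the right side of (2) is at most $2K+K(1+w)$. Hence

$$
Kw+\mathrm{Regret}_T\le3K.
$$

Since $w\ge1$, the regret is at most $2K$. Since $\mathrm{Regret}_T\ge-GDT$ by Lipschitzness, we also have $w\le3+T^{1/4}/6$. As $\mathrm{CCV}_T=Q(T)=2K\log w$, Theorem 3.4 follows. $\square$

## 4 The Policy of Sarkar et al.

We now treat the original policy, which is Algorithm 2 with a different subroutine and different parameters.

### 4.1 Adaptive Online Conditional Gradient

Let $\sigma_t=\min\{1,2/\sqrt t\}$, $\lambda_t=2L_tT^{3/4}/D$ and

$$
F_t(x)=\sum_{\tau=1}^t\langle\nabla_\tau,x-x_\tau\rangle+\lambda_t\|x-x_1\|^2 .
$$

Starting from any $x_1\in\mathcal X$, the subroutine of Sarkar et al. sets

$$
v_t\in\arg\min_{v\in\mathcal X}\langle\nabla F_t(x_t),v\rangle,\qquad x_{t+1}=(1-\sigma_t)x_t+\sigma_tv_t. \tag{3}
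$$

Their learning rate is $1/\lambda_t$. Our $F_t$ differs from theirs by an additive constant, which does not affect (3).

**Theorem 4.1.** *Let $T\ge8$ and assume (1). For every $u\in\mathcal X$, the iterates (3) satisfy*

$$
\sum_{t=1}^T\langle\nabla_t,x_t-u\rangle\le 9DL_TT^{3/4}\log T.
$$

The proof is in Appendix B.2. The bound involves neither $L_T/L_1$ nor $L_t/L_{t-1}$, so these ratios need no estimates.

### 4.2 Regret and Violation

**Theorem 4.2 (Sarkar et al., Theorem 3.4).** *Let $T\ge8$ and $p=\log T$. Run Algorithm 2 with subroutine (3) and with $\Phi(x)=x^p$, $Q(0)=GDp$ and $V=(144\,GD\,p^2T^{3/4})^p$. Under Assumptions 3.1–3.3,*

$$
\mathrm{Regret}_T\le9\,GD\,T^{3/4}\log T+1,\qquad \mathrm{CCV}_T=O(T^{3/4}\log^2T).
$$

*Proof.* Write $Q=Q(T)$ and $B=9GDpT^{3/4}$, so that $V=(16Bp)^p$. Note that $p\ge2$. By (2) and Theorem 4.1,

$$
Q^p+V\,\mathrm{Regret}_T\le Q(0)^p+BV+BpQ^{p-1}.
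$$

We have $BpQ^{p-1}\le\frac12\max(Q,2Bp)^p\le\frac12Q^p+\frac12(2Bp)^p$. Also $Q(0)\le2Bp$, so $Q(0)^p+\frac12(2Bp)^p\le V$. Therefore

$$
\tfrac12Q^p+V\,\mathrm{Regret}_T\le V(B+1).
$$

Dropping $Q^p$ gives the regret bound. Next, $\mathrm{Regret}_T\ge-GDT$, and $B\le36GDT$ because $\log T\le4T^{1/4}$. Thus $Q^p\le(2+74GD)VT$. Taking $p$-th roots and using $T^{1/p}=e$ gives

$$
\mathrm{CCV}_T\le Q\le144\,e\sqrt{2+74GD}\;GD\,T^{3/4}\log^2T.\qquad\square
$$

*Remark 4.3.* Our $L_t$ is the one Sarkar et al. use in their Section 3.3. Their subroutine's pseudocode writes $L_t=\|\nabla_t\|$, and their Remark 2.2 enforces monotonicity by a running maximum. The proof above covers both choices, since it works for any sequence satisfying (1) with $L_T\le G(V+\Phi'(Q(T)))$.

## 5 Conclusion

The $\tilde O(T^{3/4})$ bounds for projection-free COCO follow from one quadratic potential and the standard regret decomposition. The unknown Lipschitz constant, which the earlier proofs handle by restarts or by a varying regularizer, is absorbed by a summation by parts. The separate bandit and perturbed-leader theorems of Sarkar et al. are not treated here.

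# Appendix

## A Related Work

| Reference | Regret | CCV | Access to $\mathcal X$ | Method |
|---|---|---|---|---|
| Sinha and Vaze (2024) | $O(\sqrt T)$ | $O(\sqrt T\log T)$ | Projection | Adaptive gradient descent |
| Garber and Kretzu (2024) | $\tilde O(T^{3/4})$ | $O(T^{7/8})$ | $T$ LPs in total | Blocks and inner loops |
| Wang et al. (2025) | $O(T^{3/4})$ | $O(T^{3/4}\log T)$ | One LP per round | OCG with restarts |
| Sarkar et al. (2026) | $O(T^{3/4}\log T)$ | $O(T^{3/4}\log^2T)$ | One LP per round | OCG with a varying regularizer |
| **This paper** | $O(T^{3/4})$ | $O(T^{3/4}\log T)$ | One LP per round | Two moving averages |

*Table 1: Bounds for COCO with adversarial convex costs and constraints.*

**Constrained OCO.** The surrogate, inequality (2) and the exponential Lyapunov function come from Sinha and Vaze (2024), who build on the drift-plus-penalty method (Neely, 2010). Wang et al. (2025) already attain the orders in Theorem 3.4, using restarts. The idea of a restart-free, Lipschitz-adaptive conditional gradient subroutine belongs to Sarkar et al., as does the power-law calculation that Section 4.2 condenses.

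**Projection-free OCO.** Garber and Kretzu (2022) is the closest source for Algorithm 1. Their infeasible-projection routine already moves a feasible point toward an infeasible one by conditional gradient steps, and pulls the infeasible point back toward the feasible one. It performs these moves in nested loops with stopping tests, once per block of rounds. Pairs of feasible and infeasible iterates also appear in offline optimization (Thekumparampil et al., 2020; Asgari and Neely, 2023). Our addition is that one move of each kind per round suffices, because of the cancellation in Remark 2.2. We have not seen this elsewhere.

With one LP per round, the regret exponent $3/4$ is optimal in dimension-free oracle models (Aggarwal, 2026; M. Sinha, 2026; Weibel et al., 2026b).

### A.1 Relation to other short analyses

Two recent papers simplify the unconstrained problem with a known Lipschitz constant.

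1. Weibel et al. (2026a) give a potential-based proof for OCG with a better constant than ours. Their potential contains the FTRL iterate, and their one-step inequality rests on a sum-of-squares certificate designed through semidefinite programming. Our potential contains only the two iterates and the comparator, and the only optimality condition we use is that of $v_t$.
2. Aggarwal (2026) uses the gradient descent potential with approximate projections. That route needs blocks, an inner loop with a bound on its length, and two interleaved copies to keep to one LP per round. Algorithm 1 needs none of these.

Either analysis would still have to be extended to growing Lipschitz constants before it could be inserted in (2).

## B Proofs for Projection-free COCO

### B.1 Proof of Theorem 2.1

Define

$$
P_t=\|z_t-u\|^2+\|z_t-x_t\|^2 .
$$

Since $\|s_t\|\le D\sqrt\sigma\le D$, each $z_t$ is a convex combination of points within distance $D$ of $\mathcal X$. It is therefore within $2D$ of every point of $\mathcal X$, and $0\le P_t\le8D^2$.

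**One round.** Drop the index $t$ and put

$$
d=z-x,\qquad a=d+s,\qquad b=v-x.
$$

The update subtracts $\sigma a$ from $z-u$ and subtracts $\sigma(a+b)$ from $z-x$. Expanding the two squares,

$$
P_t-P_{t+1}=2\sigma\big[\langle a,z-u\rangle+\langle d,a+b\rangle\big]-\sigma^2\big[\|a\|^2+\|a+b\|^2\big].
$$

Because $z-u=(x-u)+d$, the first bracket equals

$$
\langle s,x-u\rangle+\langle d,v-u\rangle+2\langle a,d\rangle .
$$

Here $\langle d,v-u\rangle\ge0$, since $v$ maximizes $\langle d,\cdot\rangle$ over $\mathcal X$. Moreover $2\langle a,d\rangle=\|a\|^2+\|d\|^2-\|s\|^2\ge\|a\|^2-\sigma D^2$. The second bracket is at most $3\|a\|^2+2D^2$, since $\|b\|\le D$. Collecting terms, $\|a\|^2$ has coefficient $2\sigma-3\sigma^2$, which is nonnegative for $T\ge3$. Hence

$$
2\sigma\langle s_t,x_t-u\rangle\le P_t-P_{t+1}+4\sigma^2D^2. \tag{4}
$$

**Summation.** Multiply (4) by $L_t$ and sum by parts, as in Zinkevich (2003). With $L_0=0$ and $\sigma^2T=1$,

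$$
2D\sigma^{3/2}\sum_{t=1}^T\langle\nabla_t,x_t-u\rangle\le\sum_{t=1}^T(L_t-L_{t-1})P_t+4D^2L_T\le12D^2L_T .
$$

Dividing by $2D\sigma^{3/2}=2DT^{-3/4}$ completes the proof. $\square$

### B.2 Proof of Theorem 4.1

We use the standard descent and strong convexity estimates for OCG (Hazan and Kale, 2012; Hazan, 2022). Summing them directly avoids the usual recursion for the tracking error.

Let $y_t$ minimize $F_t$ over $\mathcal X$. Set $F_0=0$, $\lambda_0=0$ and

$$
h_t=F_t(x_t)-F_t(y_t),\qquad\delta_t=\langle\nabla_t,x_t-y_t\rangle,\qquad\Delta=\sum_{t=1}^T\delta_t .
$$

**Reduction to $\Delta$.** Since $\lambda_t\ge\lambda_{t-1}$, we have $\min_{\mathcal X}F_t\ge F_{t-1}(y_t)-\delta_t\ge\min_{\mathcal X}F_{t-1}-\delta_t$. Thus $F_T\ge-\Delta$ on $\mathcal X$, and

$$
\sum_{t=1}^T\langle\nabla_t,x_t-u\rangle=\lambda_T\|u-x_1\|^2-F_T(u)\le\lambda_TD^2+\Delta. \tag{5}
$$

**Bounding $\Delta$.** The choice of $v_t$ and convexity give $\langle\nabla F_t(x_t),v_t-x_t\rangle\le\langle\nabla F_t(x_t),y_t-x_t\rangle\le-h_t$. Also $F_t(x_t)\le F_{t-1}(x_t)+(\lambda_t-\lambda_{t-1})D^2$. Expanding the quadratic $F_t$ at $x_t$ therefore yields

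$$
F_t(x_{t+1})\le F_{t-1}(x_t)+(\lambda_t-\lambda_{t-1})D^2-\sigma_th_t+\lambda_t\sigma_t^2D^2 .
$$

Sum over $t$ and use $F_T(x_{T+1})\ge-\Delta$:

$$
\sum_t\sigma_th_t\le\Delta+\lambda_TD^2\Big(1+\sum_t\sigma_t^2\Big). \tag{6}
$$

Strong convexity gives $h_t\ge\lambda_t\|x_t-y_t\|^2$. By the Cauchy–Schwarz and AM–GM inequalities,

$$
2\delta_t\le2L_t\sqrt{h_t/\lambda_t}\le\sigma_th_t+\frac{L_t^2}{\sigma_t\lambda_t}.
$$

Sum this over $t$, apply (6), and subtract $\Delta$ from both sides. Substituting the resulting bound on $\Delta$ in (5) gives

$$
\sum_{t=1}^T\langle\nabla_t,x_t-u\rangle\le\lambda_TD^2\Big(2+\sum_t\sigma_t^2\Big)+\sum_t\frac{L_t^2}{\sigma_t\lambda_t}.
$$

Finally, $2+\sum_t\sigma_t^2\le6+4\log(T/4)\le4\log T+\frac12$ and $\sigma_t\ge2/\sqrt T$. With $\lambda_t=2L_tT^{3/4}/D$, the right side is at most

$$
DL_TT^{3/4}\Big(8\log T+1+\tfrac14\Big)\le9DL_TT^{3/4}\log T.\qquad\square
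$$
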